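\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title[The GOE spectrum from $n$ independent variables]{Approximating the whole GOE spectrum with $n$ independent random variables}
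\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An $n\times n$ symmetric matrix that depends linearly on only $n$ independent random variables can obey the semicircle law. We ask how many variables are needed to reproduce the joint law of all eigenvalues of the Gaussian orthogonal ensemble (GOE). For vanishing total variation distance the answer is exactly $n$, with suitably chosen variables and deterministic coefficient matrices. The exact tridiagonal model uses $2n-1$. Up to a common random scale factor, $n$ i.i.d.\ variables from any fixed law with mean zero, variance one and bounded density will do, when the coefficients are a typical frozen sample of GOE matrices. For a root mean square error that is small compared with the eigenvalue spacing, $m\gg n/\log n$ suitably chosen variables suffice, and no linear model does with fewer.
\end{abstract}

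\keywords{Gaussian orthogonal ensemble, few independent variables, total variation}
\maketitle

\section{Introduction}
Wigner's semicircle law \cite{wigner} was proved for symmetric matrices containing about $n^2/2$ independent random variables. The classical patterned matrices, such as Toeplitz and Hankel matrices, contain $O(n)$ of them and have limiting spectral distributions with unbounded support \cite{bose}. Answering a question of Bose, Banerjee and Talukdar \cite{BT} showed that the small number of variables is not the cause. They fill every row with an independent random permutation of the same $n$ variables and symmetrize. The semicircle law holds, and it persists when a typical choice of the permutations is frozen.

Once the permutations are frozen, their matrix has exactly as many random variables as eigenvalues. A dimension count therefore leaves room for much more than the semicircle law. \emph{Can a matrix that depends linearly on $n$ independent variables have, asymptotically, the entire joint eigenvalue law of the GOE? How well can one do with fewer variables?} Linearity and independence both matter here. Any law on $\bbR^n$ is a measurable image of one uniform variable, and any spectral law is that of a diagonal matrix with dependent entries.

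The closest earlier result is the tridiagonal model of Trotter \cite{trotter} and Dumitriu and Edelman \cite{DE}. It is linear in $2n-1$ independent variables and has exactly the GOE eigenvalue law. We know of no earlier linear model with at most $(2-c)n$ independent variables that attains this law even asymptotically. Universality theorems such as \cite{BEYY} concern local statistics of matrices with order $n^2$ independent entries. Spectral fluctuations of Gaussian ensembles restricted to a subspace have been studied in physics \cite{PPW}.

We show that $n$ independent variables suffice for convergence in total variation, and that $n-1$ do not. Thus no test based on one spectrum can distinguish such a matrix from a GOE matrix with nonvanishing advantage. A second threshold, at $n/\log n$ variables, decides whether the eigenvalues can be matched to within a vanishing fraction of their spacing, in root mean square. The lower bounds hold for every linear model. The construction is that of \cite{BT} with frozen Gaussian matrices in place of the frozen permutation matrices. Remark~\ref{rem:perm} explains why we make this change.

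We use a second moment computation over the frozen coefficients, in the manner of Kaufman's proof of the projection theorem \cite{kaufman} and of the leftover hash lemma \cite{ILL}. It leads to the trace of the Ornstein--Uhlenbeck semigroup on functions of the spectrum. This trace is the classical generating function of integer partitions, and it grows slowly enough for $n$ variables to suffice.

\section{The model}
Let $V$ be the space of real symmetric $n\times n$ matrices with norm $|M|=(\Tr M^2)^{1/2}$, and put $N=\dim V=n(n+1)/2$. We also write $|\cdot|$ for the Euclidean norm of a vector. Let $\lambda(M)\in\bbR^n$ list the eigenvalues of $M$ in non-increasing order. A \emph{GOE matrix} $G$ is a standard Gaussian vector in $V$. We denote its law by $\gamma$ and the law of $\lambda(G)$ by $\mu$.

A \emph{linear model} consists of a \emph{design} $A=(A_1,\dots,A_m)\in V^m$ and a random \emph{input} $\xi\in\bbR^m$. Put
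\[
X(x):=\sum_{a=1}^m x_aA_a\quad(x\in\bbR^m),\qquad
\nu_A:=\text{the law of }\lambda(X(\xi))\text{ for fixed }A.
\]
Patterned matrices are linear models. So is the matrix of \cite{BT}, which is a multiple of $Y+Y^T$, where the $i$-th row of $Y$ is $P_i\xi$ for a permutation matrix $P_i$.

Replace the $P_i$ by independent $n\times m$ standard Gaussian matrices and take $(Y+Y^T)/2$. Then $A_1,\dots,A_m$ are independent GOE matrices, independent of $\xi$. We call this the \emph{Gaussian design}. For this design the average $\bar\nu:=\bbE\,\nu_A$ is the law of $|\xi|\lambda(G)$, with $G$ independent of $\xi$. Our concern is $\nu_A$ itself, in which only the input is random.

We use two inputs. The \emph{i.i.d.\ input} is $\xi=(\eta_1,\dots,\eta_m)/\sqrt m$, where the $\eta_a$ are i.i.d.\ from a fixed law with mean $0$, variance $1$ and bounded density. The second input has nearly constant length. Let $k=\lceil n^{9/10}\rceil\le m$, let $\sigma_a$ be uniform signs and let $g_a$ be standard Gaussians, all independent. The \emph{two-scale input} is
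\begin{equation}\label{eq:twoscale}
\xi_a=\begin{cases}b\sigma_a+n^{-3}g_a,&1\le a\le k,\\ n^{-5/6}g_a,&k<a\le m,\end{cases}
\qquad\text{where } b>0,\quad kb^2+(m-k)n^{-5/3}=1.
\end{equation}
Its coordinates are independent and centered. Rescaled to variance one, they have uniformly bounded moments of each order, as is required in \cite{BT}.

\section{Preliminaries}
Throughout, $C$ is an absolute constant whose value may change, and limits are taken as $n\to\infty$. We have $|\lambda(M)|=|M|$, and $|\lambda(M)-\lambda(M')|\le|M-M'|$ by the Hoffman--Wielandt inequality. The extreme eigenvalues of $G/\sqrt{2n}$ tend to $\pm1$ in probability, so the mean eigenvalue spacing of $G$ has order $n^{-1/2}$.

Put $F(y)=e^{-|y|^2/2}\prod_{i<j}|y_i-y_j|$. The density of $\mu$ on $\{y_1\ge\dots\ge y_n\}$ is $n!F/\int_{\bbR^n}F$. Mehta's integral and Stieltjes' maximum \cite[Chapter 17 and Appendix A.6]{mehta} are
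\[
\int_{\bbR^n}F=(2\pi)^{n/2}\prod_{j=1}^n\frac{\Gamma(1+j/2)}{\Gamma(3/2)},\qquad
\max F=(2e)^{-n(n-1)/4}\prod_{j=1}^nj^{j/2}.
\]
Since $\Gamma(1+j/2)\ge\sqrt{\pi j}\,(j/2e)^{j/2}$, the density of $\mu$ is at most $\sqrt{n!}\,(e/4\pi)^{n/2}$. A ball of radius $s$ in $\bbR^d$ has volume at most $(2\pi e/d)^{d/2}s^d$. Hence
\begin{equation}\label{eq:ball}
\mu\{y:|y-z|\le s\}\le(2s)^n\qquad(z\in\bbR^n,\ s>0).
\end{equation}

For $|\rho|\le1$ let $T_\rho f(M)=\bbE f(\rho M+\sqrt{1-\rho^2}\,G)$. This operator multiplies the $d$-th Hermite space of $L^2(\gamma)$ by $\rho^d$. For $|\rho|<1$ its kernel with respect to $\gamma$ is given by Mehler's formula,
\begin{equation}\label{eq:mehler}
H_\rho(M,M')=(1-\rho^2)^{-N/2}\exp\left(\frac{2\rho\Tr MM'-\rho^2(|M|^2+|M'|^2)}{2(1-\rho^2)}\right).
\end{equation}
Under the Gaussian design, unit vectors $u,u'\in\bbR^m$ with $\rho=\langle u,u'\rangle$ satisfy
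\begin{equation}\label{eq:pair}
\bbE[f(X(u))g(X(u'))]=\langle f,T_\rho g\rangle\le\tfrac12\langle f,T_{|\rho|}f\rangle+\tfrac12\langle g,T_{|\rho|}g\rangle.
\end{equation}
The Hermite expansion and $1-\rho^d\le d(1-\rho)$ give $\langle f,f-T_\rho f\rangle\le(1-\rho)\int|\nabla f|^2d\gamma$. Each $\lambda_i$ is $1$-Lipschitz, so
\begin{equation}\label{eq:motion}
\bbE|\lambda(X(u))-\lambda(X(u'))|^2\le n|u-u'|^2.
\end{equation}

\section{Main results}
Expectations in the following statements are over the design.

\begin{theorem}[I.i.d.\ variables]\label{thm:iid}
For $m=n$, the Gaussian design and the i.i.d.\ input,
\[
\bbE\,\dTV(\nu_A,\bar\nu)\to0.
\]
In particular, the total variation distance between the law of $\lambda(X(\xi))/|X(\xi)|$ given $A$ and the law of $\lambda(G)/|G|$ tends to zero in probability.
\end{theorem}

The scale factor $|\xi|$ in $\bar\nu$ cannot be omitted. For Gaussian $\eta_a$, for example, it fluctuates on the scale $n^{-1/2}$, while the relative fluctuations of $|G|$ have order $n^{-1}$. The two-scale input removes this factor.

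\begin{theorem}[Exactly $n$ variables]\label{thm:exact}
For $m=n$, the Gaussian design and the two-scale input,
\[
\bbE\,\dTV(\nu_A,\mu)\to0.
\]
For $m<n$, every design and every input give $\dTV(\nu_A,\mu)=1$.
\end{theorem}

With fewer than $n$ variables we must allow the eigenvalues to move.

\begin{definition}
For probability measures $\nu,\nu'$ on $\bbR^n$ and $\eps\ge0$, let $d_\eps(\nu,\nu')$ be the infimum of $\bbP[|\Lambda-\Lambda'|>\eps]$ over all couplings of $\Lambda\sim\nu$ and $\Lambda'\sim\nu'$.
\end{definition}

Thus $d_0=\dTV$. An error $\eps$ means that the root mean square displacement of an eigenvalue has the order of $\eps$ mean spacings.

\begin{theorem}[Fewer than $n$ variables]\label{thm:few}
Let $m<n$.
\begin{enumerate}
\item[(a)] For every design and every input, $d_\eps(\nu_A,\mu)\ge1/4$ whenever $\eps<\frac18(28n)^{-m/(n-m)}$.
\end{enumerate}
Suppose also that $m\log n/n\to\infty$, and take the Gaussian design. For fixed $\alpha>0$ put $\eps_\alpha=n^{-\alpha m/(n-m)}$.
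\begin{enumerate}
\item[(b)] For the two-scale input, $\bbE\,d_{\eps_\alpha}(\nu_A,\mu)\to0$ if $\alpha<1/6$.
\item[(c)] For the i.i.d.\ input, $\bbE\,d_{\eps_\alpha}(\nu_A,\bar\nu)$ tends to $0$ if $\alpha<1/2$ and to $1$ if $\alpha>1/2$.
\end{enumerate}
\end{theorem}

\begin{corollary}[The two thresholds]\label{cor:main}
Let $m=m_n\le n$. Consider sequences of linear models with deterministic designs and $m$ independent input variables.
\begin{enumerate}
\item[(a)] Some such sequence satisfies $\dTV(\nu_A,\mu)\to0$ if and only if $m=n$ for all large $n$.
\item[(b)] Some such sequence admits couplings with $|\lambda(X(\xi))-\lambda(G)|\to0$ in probability if and only if $m\log n/n\to\infty$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem:perm}
The last assertion of Theorem~\ref{thm:iid} fails for the permutation design. In the notation of \cite{BT}, with standard Gaussian $\xi_a$, we have $\Tr X=\sqrt2\sum_ac_a\xi_a$, where $c_a=\#\{i:\Phi_i(i)=a\}$. In probability, $\sum_ac_a^2/n\to2$ and $|X|/n\to1$. So $\sqrt n\Tr X/|X|$ is asymptotically $\cN(0,4)$, whereas for the GOE it is asymptotically $\cN(0,2)$.
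\end{remark}

\begin{remark}
In contrast with the eigenvalues, a single eigenvector is easily told apart from that of a GOE matrix. For the Gaussian design with $m\le n$, put $q_A(v)=\sum_a(v^TA_av)^2$. If $v$ is a unit vector independent of $A$, then $q_A(v)\sim\chi^2_m$. Now let $v$ be the top eigenvector of $X(\xi)$. Rotating $\xi$ to the first axis shows that $q_A(v)$ has the law of an independent sum $\lambda_1(G)^2+\chi^2_{m-1}$. The event $q_A(v)>m+n$ therefore separates the two cases with probability tending to one.
\end{remark}

All proofs are given in Section~\ref{sec:proofs}.

\section{Proofs}\label{sec:proofs}
We first prove two lemmas and a proposition that covers both inputs. The first lemma bounds the chance that two correlated GOE spectra fall in the same cell of a partition. For $B\subset\bbR^n$ write $f_B(M)=\bbI(\lambda(M)\in B)$.

\begin{lemma}\label{lem:trace}
Let $\cC$ be a finite family of disjoint Borel subsets of $\{y:|y|\le2n\}$, each of positive $\mu$-measure. For $0\le\rho\le1$ put
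\[
S(\rho)=\sum_{B\in\cC}\frac{\langle f_B,T_\rho f_B\rangle}{\mu(B)}.
\]
Then $S(\rho)\le\#\cC$. Moreover, for $0<t\le\infty$,
\[
S(e^{-t})\le e^{2/t}\qquad\text{and}\qquad S(e^{-t})\le C^n\max\{1,(nt)^{-n/2}\}.
\]
\end{lemma}

\begin{proof}
The first bound holds because $T_\rho$ is a contraction.

Call a function on $V$ invariant if it is unchanged by orthogonal conjugation. Passing to leading terms identifies the $d$-th Hermite space with the homogeneous polynomials of degree $d$, and this identification commutes with conjugation. The invariant polynomials are freely generated by $\Tr M,\dots,\Tr M^n$. So the invariant subspace of $L^2(\gamma)$ has an orthonormal basis $(e_i)$ of polynomials with $T_\rho e_i=\rho^{d_i}e_i$ and
\[
Z(t):=\sum_ie^{-td_i}=\prod_{j=1}^n\frac1{1-e^{-jt}}.
\]
The functions $f_B/\sqrt{\mu(B)}$ are invariant, orthonormal and supported in $\{|M|\le2n\}$. Expand each of them in the basis $(e_i)$, and then apply Bessel's inequality to each $e_i\bbI(|M|\le2n)$. This gives
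\begin{equation}\label{eq:bessel}
S(e^{-t})\le\int_{|M|\le2n}\sum_ie^{-td_i}e_i(M)^2\,d\gamma(M)\le Z(t).
\end{equation}
Now
\[
\log Z(t)\le\sum_{l\ge1}\frac1{l(e^{lt}-1)}\le\frac{\pi^2}{6t}\le\frac2t.
\]
This proves the second bound, and also the third when $t\ge1/n$.

For $t<1/n$ we use the restriction $|M|\le2n$. Projection onto the invariant subspace is averaging over Haar measure $dU$ on the orthogonal group. So the integrand in \eqref{eq:bessel} equals $\int H_{e^{-t}}(M,UMU^T)\,dU$. Insert \eqref{eq:mehler} and substitute $M=\sqrt{2\sinh t}\,L$. For every $t>0$ and $0<R\le\infty$ we get
\begin{equation}\label{eq:scaling}
\int_{|M|\le R}\sum_ie^{-td_i}e_i^2\,d\gamma
=e^{Nt/2}\int_{|L|^2\le R^2/(2\sinh t)}e^{-(\cosh t-1)|L|^2}\,\omega(dL),
\end{equation}
where
\[
\omega(dL)=(2\pi)^{-N/2}\left(\int e^{-|L-ULU^T|^2/2}\,dU\right)dL
\]
does not depend on $t$. Put $s=\sqrt{t/n}$, so that $t<s<1/n$. Apply \eqref{eq:scaling} at $(t,2n)$ and then at $(s,\infty)$:
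\[
S(e^{-t})\le e^{Nt/2}\,\omega\{|L|^2\le2n^2/t\}
\le e^{N(t-s)/2}\,e^{2n^2(\cosh s-1)/t}\,Z(s)\le e^{2n}Z(s).
\]
Finally, $1-e^{-js}\ge js/2$ for $j\le n$, so $Z(s)\le2^n/(s^nn!)\le(2e/\sqrt{nt})^n$.
\end{proof}

At $m=n$ our second moment bound would diverge logarithmically near $x'=\pm x$. The second part of the next lemma removes this divergence. Put
\[
D(x,x')=\min\{|x-x'|,|x+x'|\}.
\]

\begin{lemma}\label{lem:good}
Take the Gaussian design with $m\le n$. For $1\le|x|\le2$ let $\cG(x)$ be the event that
\begin{equation}\label{eq:norms}
\tfrac n2|z|\le|X(z)|\le n|z|\qquad\text{for all }z\in\bbR^m
\end{equation}
and that, if $m=n$, also
\begin{equation}\label{eq:inject}
|\lambda(X(x'))-\lambda(X(x))|\ge n^{-3}D(x,x')\qquad\text{whenever }D(x,x')\le n^{-10}.
\end{equation}
Then $\bbP[\cG(x)]\to1$ uniformly in $x$.
\end{lemma}

\begin{proof}
The map $z\mapsto X(z)$ is an $N\times m$ standard Gaussian matrix. Its singular values lie within $\sqrt m+\sqrt n$ of $\sqrt N$ with probability at least $1-2e^{-n/2}$ \cite[Theorem II.13]{DS}. This gives \eqref{eq:norms}.

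Let $m=n$. By rotation invariance we may take $x=(r,0,\dots,0)$ with $1\le r\le2$, so that $X(x)=rA_1$. The density of $\mu$ vanishes on the boundary of its support, so its derivative in the direction $(1,2,\dots,n)$ has integral zero. With $\lambda_i=\lambda_i(A_1)$, this reads
\[
\bbE\sum_{i<j}\frac{j-i}{\lambda_i-\lambda_j}=-\bbE\sum_ii\lambda_i\le n^{5/2}.
\]
Hence all gaps of $A_1$ are at least $n^{-3}$ with probability at least $1-n^{-1/2}$.

The derivative of $\lambda\circ X$ at $x$ is the matrix $J_{ia}=v_i^TA_av_i$, where the $v_i$ are unit eigenvectors of $A_1$. Its first column is $\lambda(A_1)$. The matrices $v_iv_i^T$ are orthonormal in $V$, so the other columns are independent standard Gaussian vectors, independent of $A_1$. For $a\ge2$, the distance from column $a$ to the span of the others has the law of $|\cN(0,1)|$. For $a=1$ it has the law of $|A_1||w_1|$, where $w$ is an independent uniform unit vector. With probability $1-o(1)$, all $n$ distances are at least $n^{-2}$. Their reciprocals are the lengths of the rows of $J^{-1}$, so in that case $|Jz|\ge n^{-5/2}|z|$ for all $z$.

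Assume these events, and let $|z|\le n^{-10}$. The gaps of $X(x+sz)$, $0\le s\le1$, are at least $n^{-3}/2$. The perturbation formula
\[
\lambda_i''=2\sum_{j\ne i}\frac{(v_i^TX(z)v_j)^2}{\lambda_i-\lambda_j}
\]
along this segment gives $|\lambda_i''|\le4n^5|z|^2$. Therefore, for large $n$,
\[
|\lambda(X(x+z))-\lambda(X(x))|\ge n^{-5/2}|z|-2n^{11/2}|z|^2\ge n^{-3}|z|.
\]
Finally, $|\Tr A_1|\ge1$ with probability $1-o(1)$, and then
\[
|\lambda(X(-x+z))-\lambda(X(x))|\ge n^{-1/2}|\Tr X(z)-2r\Tr A_1|\ge n^{-1/2}.
\]
The last two displays prove \eqref{eq:inject}.
\end{proof}

\begin{proposition}\label{prop:main}
Take the Gaussian design with $m\le n$ and $m\log n/n\to\infty$. Let $\xi'$ be an independent copy of the input $\xi$, and fix $0\le\kappa\le1/3$. Assume the following.
\begin{enumerate}
\item[(H1)] There are Borel sets $\Omega\subset\{1/2\le|x|\le2\}$ with $\bbP[\xi\in\Omega]\to1$ such that, for each fixed $s>0$ and all large $n$,
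\[
\bbP[\xi,\xi'\in\Omega,\ |\langle\xi,\xi'\rangle|>s]\le\exp(-n^{5/6}).
\]
\item[(H2)] For some $K=n^{\kappa+o(1)}$, we have $\bbP[|\xi-z|\le s]\le(Ks)^m$ for all $z\in\bbR^m$ and $s>0$.
\end{enumerate}
If $m=n$, then $\bbE\,\dTV(\nu_A,\bar\nu)\to0$. If $m<n$ and $0<\alpha<1/2-\kappa$, then $\bbE\,d_{\eps_\alpha}(\nu_A,\bar\nu)\to0$.
\end{proposition}

\begin{proof}
\textbf{Reduction to a thin shell.} Cut $\Omega$ into $O(n^3)$ pieces along the spheres of radii $r_l=\frac12(1+n^{-3})^l$. The pieces of probability less than $n^{-4}$ have total probability $O(1/n)$. Since $d_\eps$ is jointly convex, it suffices to treat $\xi$ conditioned on any one of the remaining pieces, chosen arbitrarily for each $n$. Divide the conditioned input by the inner radius $r_l\in[1/2,2]$ of its piece, and keep the notation $\xi,\nu_A,\bar\nu$. We must now reach accuracy $\eps_\alpha/2$ when $m<n$. For each fixed $s>0$ and large $n$, the new input satisfies
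\begin{equation}\label{eq:reduced}
1\le|\xi|\le1+n^{-3},\qquad\bbP[|\langle\xi,\xi'\rangle|>s]\le n^8\exp(-n^{5/6}).
\end{equation}
It satisfies (H2) with $K$ replaced by $2Kn^{4/m}$, which is still $n^{\kappa+o(1)}$.

The density of $rG$ with respect to $\gamma$ is $r^{-N}\exp((1-r^{-2})|M|^2/2)$. For $1\le r\le1+n^{-3}$ and $|M|\le2n$, it lies between $e^{-1/n}$ and $e^{4/n}$. So for such $r$,
\begin{equation}\label{eq:dilate}
e^{-1/n}\mu(B)\le\mu(B/r)\le e^{4/n}\mu(B)\qquad\text{for Borel }B\subset\{|y|\le2n\}.
\end{equation}
In particular $\dTV(\bar\nu,\mu)\to0$, and it is enough to compare $\nu_A$ with $\mu$.

\smallskip\noindent
\textbf{Reduction to a second moment.} Let $\cD=\{2\sqrt n\ge y_1\ge\dots\ge y_n\ge-2\sqrt n\}$. Then $\mu(\cD)\to1$ and $\cD\subset\{|y|\le2n\}$. For $0<\eps\le1$, partition $\cD$ by the standard grid of half-open cubes of side $\eps/\sqrt n$. Let $\cC$ be the family of cells of positive $\mu$-measure. The other cells are almost surely $\nu_A$-null, by \eqref{eq:dilate}. Each cell has diameter at most $\eps$. It is indexed by a monotone sequence of length $n$ in a set of at most $4n/\eps+2$ integers, so
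\begin{equation}\label{eq:cells}
\#\cC\le(C/\eps)^n.
\end{equation}
Define
\[
p_B=\bbP[\cG(\xi),\ \lambda(X(\xi))\in B\mid A],\qquad Q=\sum_{B\in\cC}\frac{p_B^2}{\mu(B)}.
\]
We shall prove that
\begin{equation}\label{eq:goal}
\bbE\,Q\le1+o(1),
\end{equation}
for $\eps=\eps_\alpha/2$ when $m<n$, and uniformly in $0<\eps\le1$ when $m=n$.

This implies the proposition. Indeed, $p_B\le\nu_A(B)$, and $\bbE\sum_Bp_B\to1$ uniformly in $\eps$ by Lemma~\ref{lem:good}. By the Cauchy--Schwarz inequality,
\[
\Big(\sum_B|p_B-\mu(B)|\Big)^2\le Q-2\sum_Bp_B+1.
\]
Hence $\bbE\sum_B|\nu_A(B)-\mu(B)|\to0$. When $m<n$, this gives couplings under which both spectra lie in the same cell with probability $1-o(1)$. When $m=n$, let $\eps=2^{-i}\to0$ with $n$ fixed. These partitions are nested and generate the Borel sets of $\cD$, so the sum increases to $|\nu_A-\mu|(\cD)$. Monotone convergence and the uniformity in \eqref{eq:goal} give the assertion.

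\smallskip\noindent
\textbf{Bounds for a pair of inputs.} We have $\bbE\,Q=\bbE\,W(\xi,\xi')$, where
\[
W(x,x')=\sum_{B\in\cC}\frac{\bbP[\cG(x),\ \cG(x'),\ \lambda(X(x))\in B,\ \lambda(X(x'))\in B]}{\mu(B)}.
\]
Write $x=ru$ and $x'=r'u'$, with unit vectors $u,u'$ and $r,r'\in[1,1+n^{-3}]$. Put
\[
\rho=\langle u,u'\rangle,\qquad t=-\log|\rho|,\qquad\theta=D(u,u'),\qquad\delta=\max\{\theta,\eps/\sqrt n\}.
\]
Note that $t\ge1-|\rho|=\theta^2/2$. Drop the events $\cG$ and apply \eqref{eq:pair} to $f_{B/r}$ and $f_{B/r'}$. By \eqref{eq:dilate}, $W$ is at most $e^{4/n}$ times the average of the sums $S(|\rho|)$ for the two families $\{B/r\}$ and $\{B/r'\}$. Lemma~\ref{lem:trace} and \eqref{eq:cells} give
\begin{equation}\label{eq:W}
W\le e^{4/n+2/t}\qquad\text{and}\qquad W\le C^n\max\{1,(\delta\sqrt n)^{-n}\}.
\end{equation}

Suppose that $W(x,x')>0$. Then some design in $\cG(x)$ has $|\lambda(X(x))-\lambda(X(x'))|\le\eps$. For this design,
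\[
\big|\,r|X(u)|-r'|X(u')|\,\big|\le\eps,\qquad\big|\,|X(u)|-|X(u')|\,\big|\le n\theta,\qquad|X(u)|\ge n/2.
\]
So $|r-r'|\le2\eps/n+4\theta$. Since $D(x,x')^2=(r-r')^2+rr'\theta^2$, we obtain
\begin{equation}\label{eq:compare}
\theta\le D(x,x')\le8\delta.
\end{equation}
By (H2), it follows that
\begin{equation}\label{eq:small}
\bbP[W(\xi,\xi')>0,\ \delta\le h]\le2(8Kh)^m\qquad(h>0).
\end{equation}

\smallskip\noindent
\textbf{Proof of \eqref{eq:goal}.} We split $\bbE\,W(\xi,\xi')$ into three ranges of $\delta$.

If $\delta>n^{-2/5}$, then $\theta=\delta$ and $2/t\le4n^{4/5}$. Fix $0<s<1$ and distinguish $|\rho|\le s$ from $|\rho|>s$. By \eqref{eq:reduced} and \eqref{eq:W}, this range contributes at most
\[
e^{4/n}\left(e^{2/\log(1/s)}+n^8\exp(4n^{4/5}-n^{5/6})\right).
\]
Letting $n\to\infty$ and then $s\to0$, we see that the contribution is at most $1+o(1)$.

By \eqref{eq:W} and \eqref{eq:small}, the range $n^{-1/2}<\delta\le n^{-2/5}$ contributes at most $C^n(Kn^{-2/5})^m$. This tends to zero, because $\kappa<2/5$ and $m\log n/n\to\infty$.

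Divide the last range into the intervals $2^{-j-1}<\delta\sqrt n\le2^{-j}$, $j\ge0$. Only those with $2^j\le1/\eps$ occur. By \eqref{eq:W} and \eqref{eq:small}, the $j$-th interval contributes at most
\begin{equation}\label{eq:dyadic}
C^n(K/\sqrt n)^m\,2^{j(n-m)}.
\end{equation}
If $m<n$, the sum over $j$ is at most
\[
C^n(K/\sqrt n)^m\eps^{-(n-m)}\le C^nn^{(\kappa-1/2+\alpha+o(1))m}\to0.
\]
If $m=n$, then by \eqref{eq:inject}, $W(x,x')>0$ forces $D(x,x')>n^{-10}$ or $D(x,x')\le n^3\eps$. By \eqref{eq:compare}, either $\delta>n^{-10}/8$ or $\eps/\sqrt n\le\delta\le n^3\eps$. So at most $C\log n$ values of $j$ contribute, whatever the value of $\eps$. By \eqref{eq:dyadic}, their total is at most $(CK/\sqrt n)^n\log n\to0$. This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
We verify (H1) and (H2) for every $m$ allowed in Proposition~\ref{prop:main}. If the density of $\eta_1$ is at most $\beta$, the volume bound for balls gives (H2) with $K=\beta\sqrt{2\pi e}$. Thus $\kappa=0$.

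For (H1), put $\ell=n^{1/50}$ and $\tau=\bbE[\eta_1^2\bbI(|\eta_1|>\ell)]$, so that $\tau\to0$. Let
\[
\Omega=\Big\{x:\tfrac12\le|x|\le2,\ \sum_ax_a^2\,\bbI(|x_a|>\ell/\sqrt m)\le\sqrt\tau\Big\}.
\]
The law of large numbers and Markov's inequality give $\bbP[\xi\in\Omega]\to1$. When $\xi,\xi'\in\Omega$, the product $\langle\xi,\xi'\rangle$ differs by at most $4\tau^{1/4}$ from
\[
\frac1m\sum_a\eta_a\eta_a'\,\bbI(|\eta_a|\le\ell,\ |\eta_a'|\le\ell).
\]
This is an average of i.i.d.\ variables bounded by $\ell^2$ with mean $o(1)$. By Hoeffding's inequality, the probability in (H1) is at most $2\exp(-ms^2/(8\ell^4))\le\exp(-n^{5/6})$ for large $n$.

Proposition~\ref{prop:main} gives the first assertion. The second follows on applying the map $y\mapsto y/|y|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Again let $m$ be as in Proposition~\ref{prop:main}. The input \eqref{eq:twoscale} has density at most $n^{3k+5m/6}$. So (H2) holds with
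\[
K=Cn^{3k/m+5/6}/\sqrt m=n^{1/3+o(1)}.
\]
Put $\hat x=k^{-1/2}(\sgn x_1,\dots,\sgn x_k,0,\dots,0)$, with $\sgn0=1$, and let $\Omega=\{x:|x-\hat x|\le n^{-1/4}\}$. Since $|\xi-\hat\xi|=O_{\bbP}(n^{-1/3})$, we have $\bbP[\xi\in\Omega]\to1$. For $\xi,\xi'\in\Omega$, the product $\langle\xi,\xi'\rangle$ is within $3n^{-1/4}$ of $\langle\hat\xi,\hat\xi'\rangle$, which is an average of $k$ independent uniform signs. So the probability in (H1) is at most $2\exp(-ks^2/8)$ for large $n$, and (H1) holds.

Moreover, $|\xi|^2=1+O_{\bbP}(n^{-7/6})$. The relative entropy of the law of $rG$ with respect to $\gamma$ is $\frac N2(r^2-1-2\log r)$, which is at most $Cn^2(r-1)^2$ for $1/2\le r\le2$. Pinsker's inequality gives
\begin{equation}\label{eq:annealed}
\dTV(\bar\nu,\mu)\to0.
\end{equation}
Together with Proposition~\ref{prop:main}, this proves the first assertion.

If $m<n$, then $\nu_A$ is carried by a Lipschitz image of $\bbR^m$. This is a Lebesgue null set, while $\mu$ has a density.
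\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
\textbf{Proof of (a).} We may assume $0<\eps\le1$. Suppose that $d_\eps(\nu_A,\mu)<1/4$. By Markov's inequality, $\bbP[|G|>2n]\le1/4$. So with probability at least $1/2$, the vector $\lambda(G)$ lies within $\eps$ of $\lambda(M)$ for some $M$ in the span of the design with $|M|\le3n$. The set of these $M$ has an $\eps$-net with at most $(7n/\eps)^m$ points. By the Hoffman--Wielandt inequality and \eqref{eq:ball},
\[
\tfrac12\le(7n/\eps)^m(4\eps)^n=(28n)^m(4\eps)^{n-m}.
\]
Hence $\eps\ge\frac18(28n)^{-m/(n-m)}$.

\smallskip\noindent
\textbf{Proof of (b).} Apply Proposition~\ref{prop:main} with $\kappa=1/3$, and then \eqref{eq:annealed}.

\smallskip\noindent
\textbf{Proof of (c).} For $\alpha<1/2$, apply Proposition~\ref{prop:main} with $\kappa=0$.

Let $\alpha>1/2$, and put $\eps=\eps_\alpha$ and $h=\eps/(\sqrt n\log n)$. Choose an $h$-net of the unit sphere of $\bbR^m$ with at most $2m(3/h)^{m-1}$ points, and an $(\eps/n)$-net of $[1/2,2]$ with at most $3n/\eps$ points. The products $r_0u_0$ of their elements form a set $\Sigma$ with
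\[
\#\Sigma\le6n^2(3\sqrt n\log n/\eps)^m.
\]
Write $\xi=ru$ with $|u|=1$, and let $r_0,u_0$ be nearest net points. With probability $1-o(1)$ over the input and the design, we have $1/2\le r\le2$ and
\[
|\lambda(X(\xi))-\lambda(X(r_0u_0))|\le|r-r_0|\,|X(u)|+2|\lambda(X(u))-\lambda(X(u_0))|\le2\eps.
\]
Here we used \eqref{eq:norms} for the first term, and \eqref{eq:motion} with Markov's inequality for the second. So the $2\eps$-neighbourhood of $\lambda(X(\Sigma))$ has expected $\nu_A$-measure $1-o(1)$.

On the other hand, by \eqref{eq:ball}, for every design the $3\eps$-neighbourhood of this set has $\bar\nu$-measure at most
\[
\bbP[|\xi|<1/2]+\#\Sigma\,(12\eps)^n\le o(1)+C^n(\log n)^mn^{(1/2-\alpha)m}=o(1).
\]
Therefore $\bbE\,d_\eps(\nu_A,\bar\nu)\to1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For existence, use the two-scale input. Apply Theorem~\ref{thm:exact} when $m=n$ and Theorem~\ref{thm:few}(b) when $m<n$, noting that $\eps_\alpha\to0$ if $m\log n/n\to\infty$. For each $n$, fix a design for which the relevant distance is at most its expectation.

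Necessity in (a) is the second assertion of Theorem~\ref{thm:exact}. For (b), suppose that $m\log n/n$ is bounded along a subsequence. Then $(28n)^{-m/(n-m)}$ is bounded away from zero along it, and Theorem~\ref{thm:few}(a) rules out the couplings.
\end{proof}

\end{document}
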